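# The Exact Compression Threshold of Edge-Consensus Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Communication Compressed Edge-Consensus Learning (C-ECL) of Takezawa, Niwa, and Yamada reduces communication by compressing the update values of dual variables. Its convergence theorem covers only linear compression operators, and only those that are nearly lossless on ill-conditioned problems. That theorem also rests on a strong convexity claim that fails on graphs with three or more nodes. In this work, we determine how much compression the C-ECL tolerates. Let $\tau\in(0,1]$ be the contraction parameter of the compression operator, $\alpha$ the penalty, $\mu$ the strong convexity constant, and $N_{\max}$ the maximum degree. We prove linear convergence for every contractive operator, including top-$k$, when
$$\sqrt{\tau}>\frac{\alpha N_{\max}}{\alpha N_{\max}+\mu}$$
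and the relaxation parameter lies in an explicit interval. Counterexamples show that this threshold is exact. For every $\tau$, a suitable penalty gives the round complexity $O\big((\sqrt{\kappa\chi}+(1-\tau)\tau^{-3/2}\kappa\chi)\log\frac1\varepsilon\big)$, where $\kappa$ and $\chi$ are the condition numbers of the loss and the graph. On rings, no choice of hyperparameters improves this rate by more than a constant factor.

## 1 Introduction

Decentralized learning trains a model on data that remain distributed over a network. The Edge-Consensus Learning (ECL) [2] applies operator splitting to the dual of this problem. It is robust to heterogeneous data, but each round sends a model-sized vector along every link.

To reduce this cost, Takezawa, Niwa, and Yamada [1] proposed the C-ECL, which compresses the update value of each dual variable. Their main theorem states linear convergence for linear compression operators whose parameter $\tau$ exceeds a threshold. Whatever the penalty, that threshold forces $1-\tau\le 1/\kappa$. Thus, for $\kappa=100$, a sparsifier must keep at least 99% of the coordinates. Moreover, the theorem is false as stated (Remark 1).

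In this work, we give a sharp analysis of the C-ECL. Our contributions are as follows.

- We prove global linear convergence under a condition on $\tau$ that involves neither the smoothness constant nor the connectivity of the graph (Theorem 1). Every $\tau>0$ satisfies it for a suitable penalty. The operators may be nonlinear, biased, and time-varying, and no error feedback is added.
- We show that the condition is exact, even for linear operators (Theorem 2).
- We obtain the round complexity of the tuned method (Corollary 1) and a matching lower bound for all values of $\kappa$ and $\tau$ on rings (Theorem 3).

The main tool is a Lyapunov function that decreases whenever the step taken satisfies one angle condition (Lemma 2).

**Notation:** $\|\cdot\|$ is the Euclidean norm, $I$ is an identity matrix, and $\mathrm i$ is the imaginary unit. We identify $\mathbb C^n$ with $\mathbb R^{2n}$.

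## 2 Related Work

In this section, we state the problem and review the two relevant families of methods.

### 2.1 Decentralized Learning

Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes, and let $\mathcal N_i$ be the set of neighbors of node $i$. Node $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. The problem is
$$\min_{w=(w_1,\dots,w_N)} f(w):=\sum_i f_i(w_i)\quad\text{s.t.}\quad A_{i|j}w_i+A_{j|i}w_j=0\quad((i,j)\in\mathcal E),\tag{1}$$
where $A_{i|j}=I$ for $i<j$ and $A_{i|j}=-I$ for $i>j$. Without compression, the optimal worst-case number of communication rounds has order $\sqrt{\kappa\chi}\log(1/\varepsilon)$ [19].

### 2.2 Gossip-based Algorithm

CHOCO-Gossip [4] computes averages under any contractive operator. For strongly convex optimization, the methods of [5, 6] converge linearly with unbiased operators. COLD [7] admits biased operators when $4\sqrt{1-\tau}<\tau$. Compressed gradient tracking [8] and CED-EF [9] admit every $\tau$, using additional tracking or error-feedback variables. Another approach compresses each message repeatedly until its error is small [10, 11]. These results concern algorithms other than the C-ECL.

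### 2.3 Edge-Consensus Learning

For $\alpha>0$ and $\theta>0$, the ECL with exact local minimization [2, 3] is
$$w_i^{(r+1)}=\operatorname*{argmin}_{w_i}\Big\{f_i(w_i)+\frac\alpha2\sum_{j\in\mathcal N_i}\Big\|A_{i|j}w_i-\frac1\alpha z^{(r)}_{i|j}\Big\|^2\Big\},\tag{2}$$
$$y^{(r+1)}_{i|j}=z^{(r)}_{i|j}-2\alpha A_{i|j}w_i^{(r+1)},\tag{3}$$
followed by $z^{(r+1)}_{i|j}=z^{(r)}_{i|j}+\theta(y^{(r+1)}_{j|i}-z^{(r)}_{i|j})$. It is also known as the relaxed ADMM, and as the PDMM when $\theta=1$.

The uncompressed decentralized ADMM converges linearly [12]. Bastianello et al. [13] proved almost sure convergence and a local linear rate under random packet losses. They also pointed out that the dual problem on a general graph is not strongly convex. Ren et al. [14] proved linear convergence of an ADMM variant with unbiased, mutually independent compression. Relative-error versions of the Douglas–Rachford splitting, such as [15], allow errors in the proximal subproblems, which is a different error model. To our knowledge, no exact threshold was previously known for contractive compression of the update values.

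Our analysis uses three existing ideas. The function $\Psi$ in Appendix B is, up to a change of variables, a Douglas–Rachford envelope [16, 17]. Lyapunov functions containing function values are standard in Popov-type stability analysis; see [18] for gradient methods with relative errors. The reduction of the ADMM to small spectral blocks, used in our lower bounds, appears in [20].

## 3 Proposed Method

We keep the recursion of [1] and enlarge the class of operators it can use.

### 3.1 Compression Operator

Let $\mathbb E_r$ denote expectation conditional on the history that determines $z^{(r)}$.

**Assumption 1 (Compression Operator).** There is $\tau\in(0,1]$ such that every operator used in round $r$ satisfies
$$\mathbb E_r\|\mathrm{comp}(x)-x\|^2\le(1-\tau)\|x\|^2\qquad(x\in\mathbb R^d).$$

The operators may depend on the link, the round, and the history, and may be correlated across links. Unlike [1], we do not assume that they are additive or odd.

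**Example 1.** Keeping $k$ uniformly random coordinates, or the $k$ coordinates of largest magnitude, satisfies Assumption 1 with $\tau=k/d$ [22]. The second operator is nonlinear.

### 3.2 Communication Compressed Edge-Consensus Learning

The C-ECL consists of (2), (3), and
$$z^{(r+1)}_{i|j}=z^{(r)}_{i|j}+\theta\,\mathrm{comp}\big(y^{(r+1)}_{j|i}-z^{(r)}_{i|j}\big).\tag{4}$$
In [1], linearity lets the sender and the receiver compress the two terms separately. It is not needed: the sender $j$ can maintain a copy of $z_{i|j}$, which changes only through its own messages.

**Algorithm 1: One round at node $i$.** Both endpoints of each link know its initial dual variables.

1. Compute $w_i$ by (2) and $y_{i|j}$ by (3) for all $j\in\mathcal N_i$.
2. Send $v_{j|i}=\mathrm{comp}(y_{i|j}-z_{j|i})$ to each neighbor $j$, and receive $v_{i|j}$.
3. Add $\theta v_{i|j}$ to $z_{i|j}$, and add $\theta v_{j|i}$ to the local copy of $z_{j|i}$.

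For linear operators, this generates the same iterates as Algorithm 1 of [1].

## 4 Convergence Analysis

In this section, we state the upper bounds. Their proofs are in Appendix C.

### 4.1 Assumptions

**Assumption 2.** The function $f$ is $L$-smooth and $\mu$-strongly convex, with $L\ge\mu>0$.

This is the assumption on the loss made in [1]. Let $w^\star$ solve (1). Let $N_{\min}$ and $N_{\max}$ be the minimum and maximum degrees, and let $\gamma$ be the second smallest eigenvalue of the graph Laplacian. Define
$$\kappa=\frac L\mu,\qquad \chi=\frac{N_{\max}}{\gamma},\qquad a=\frac{\alpha N_{\max}}{\mu},\qquad p=\frac a{1+a},\qquad \sigma=\sqrt{1-\tau}.$$
Since $\gamma\le2N_{\max}$, we have $\chi\ge1/2$. Let $\bar z$ be any fixed point of the uncompressed iteration; one exists by Lemma 1.

### 4.2 Convergence Rates

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $\tau>p^2$, and that*
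$$0<\theta<\bar\theta:=\frac1\tau\left(1-\sqrt{\frac{1-\tau}{1-p^2}}\right).$$
*Then, for every $z^{(0)}$ and $r\ge0$, Algorithm 1 satisfies*
$$\mathbb E\|w^{(r+1)}-w^\star\|^2\le\frac{9(1+a)}{2\alpha\mu}\,(1-\rho)^r\,\|z^{(0)}-\bar z\|^2,\qquad \rho:=\frac{\tau\theta(\bar\theta-\theta)}{\frac54(1+a)+\kappa\chi/a}.$$

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, with any $\tau\in(0,1]$. Set $\theta=1/4$ and choose $\alpha$ so that*
$$a=\min\Big\{\sqrt{\kappa\chi},\ \frac{\sqrt\tau}{2(1-\tau)}\Big\},$$
*where the second entry is $\infty$ for $\tau=1$. Then Theorem 1 applies with $1/\rho\le320K$, where*
$$K:=\sqrt{\kappa\chi}+\frac{1-\tau}{\tau^{3/2}}\,\kappa\chi .$$

The condition $\tau>p^2$ restricts only the penalty: it says $\alpha N_{\max}(1-\sqrt\tau)<\mu\sqrt\tau$. For example, keeping the largest 1% of the coordinates is admissible whenever $\alpha N_{\max}<\mu/9$, for every $L$ and every graph.

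In comparison, Theorem 1 of [1] requires
$$\tau\ge1-\Big(\frac{1-\delta}{1+\delta}\Big)^2,\qquad \delta=\max\Big\{\frac{\alpha N_{\max}-\mu}{\alpha N_{\max}+\mu},\ \frac{L-\alpha N_{\min}}{L+\alpha N_{\min}}\Big\}.$$
Since $\frac{1-\delta}{1+\delta}=\min\{\frac{\mu}{\alpha N_{\max}},\frac{\alpha N_{\min}}L\}$, this implies $1-\tau\le1/\kappa$.

Corollary 1 also shows that the optimal uncompressed order $\sqrt{\kappa\chi}$ is retained when $1-\tau=O(1/\sqrt{\kappa\chi})$ and $\tau$ is bounded away from zero.

## 5 Lower Bounds

In this section, we show that the threshold and the tuned rate are sharp. The proofs are in Appendix D. For a deterministic run, write
$$\varrho=\limsup_{r\to\infty}\|w^{(r)}-w^\star\|^{1/r}.$$
We say that the run *diverges* if $\varrho>1$. An *instance* consists of losses satisfying Assumption 2, operators satisfying Assumption 1, and an initial point. All our instances have quadratic losses and deterministic, time-invariant, linear operators.

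### 5.1 Compression Threshold

**Theorem 2.** *Fix $L\ge\mu>0$, $\alpha>0$, $\theta>0$, and $\tau\in(0,1]$.*

*(i) Let $G$ be regular and bipartite, and let $p_L=\alpha N_{\max}/(\alpha N_{\max}+L)$. If $\tau\le(p-p_L)^2$, there is a divergent instance with $d=4$ that uses the same operator on every link.*

*(ii) Let $N_{\max}=2$. If $\tau\le p^2$ or $\theta>1/(1+\sigma)$, every sufficiently long ring has a divergent instance with $d=2$ and $f_i=\frac\mu2\|\cdot\|^2$. It uses one operator for each direction around the ring.*

Theorems 1 and 2(ii) give an equivalence for each fixed $L\ge\mu$: *some $\theta>0$ makes the C-ECL converge on all instances on all rings if and only if $\tau>p^2$.*

Since $p_L\to0$ as $L\to\infty$, part (i) shows that no smaller threshold independent of $L$ is valid, for any degree. This holds even with a single linear operator, as assumed in [1]. Finally, $\bar\theta\to1/(1+\sigma)$ as $p\to0$, so the range of $\theta$ is also sharp in that limit.

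**Remark 1 (The theorem of [1]).** Lemma 2 of [1] asserts that $f^*(A\,\cdot)$ is strongly convex, where $A$ is the matrix in Appendix B. However, $A$ has a nontrivial kernel whenever $N\ge3$.

The conclusion also fails. On a ring, take $f_i=\frac\mu2\|\cdot\|^2$, $\alpha=\mu/2$, and $\theta=1$. Then $\delta=0$, and Theorem 1 of [1] asserts contraction by the factor $\sigma$ for every $\tau>0$. For $\tau=1$, Lemma 5 below gives a run with $\varrho\ge\cos(2\pi/N)$. For any $\tau<1$, the proof of Theorem 2(ii) gives divergence on long rings with $\mathrm{comp}(x)=(1+\sigma)x$.

### 5.2 Round Complexity

**Theorem 3.** *Let $G$ be a ring with $N\ge8$ nodes. For all $L\ge\mu>0$, $\tau\in(0,1]$, $\alpha>0$, and $\theta>0$, there is an instance with $d\le6$ such that*
$$\varrho\ge1-\frac{2600}{K}.$$

Thus Corollary 1 gives the best order attainable by tuning $\alpha$ and $\theta$ on rings, including the factor $\tau^{-3/2}$.

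Theorem 3 concerns one application of the operator per message. Applying it $m$ times to the remaining error, as in [10], replaces $1-\tau$ by $(1-\tau)^m$. With $m=\lceil\tau^{-1}\log(2+\kappa\chi)\rceil$, Corollary 1 then gives $1/\rho=O(\sqrt{\kappa\chi})$, at the price of $m$ transmissions per round.

## 6 Conclusion

We showed that the exact worst-case compression threshold of the C-ECL is $\tau>p^2$. We also determined its optimally tuned rate on rings up to a constant factor.

The results concern exact local minimization, as does the theorem of [1]. The lower bounds are worst-case over Assumption 1, so a particular operator, such as random sparsification, may perform better. We have not determined the largest admissible $\theta$ for every pair $(\tau,p)$.

## A Preliminary

We use two standard facts. First, the conjugate $F^*$ of a strongly convex function $F$ is differentiable, and $\nabla F^*(y)$ is the maximizer of $\langle y,\cdot\rangle-F$. Second, if $h$ is convex with an $\ell$-Lipschitz gradient, then [21, Theorem 2.1.5]
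$$\frac1{2\ell}\|\nabla h(x)-\nabla h(y)\|^2\le h(y)-h(x)-\langle\nabla h(x),y-x\rangle\le\frac\ell2\|x-y\|^2,\tag{5}$$
$$\|\nabla h(x)-\nabla h(y)\|^2\le\ell\,\langle\nabla h(x)-\nabla h(y),x-y\rangle.\tag{6}$$
Throughout the appendices, $b:=1-p$, so that $ab=p$.

## B Reformulation of Update Formulas

Stack the variables $z_{i|j}$ into $z\in\mathbb R^{2d|\mathcal E|}$. Define $A$ by $(A^\top w)_{i|j}=A_{i|j}w_i$, so that $\|A^\top w\|^2\le N_{\max}\|w\|^2$. Let $P$ exchange the blocks $i|j$ and $j|i$. It is symmetric and orthogonal, and $z_\pm:=(z\pm Pz)/2$ are orthogonal projections of $z$.

Call $w$ a *consensus vector* if all its blocks are equal. Let $\bar w$ be the orthogonal projection of $w$ onto these vectors. Then
$$\|(A^\top w)_+\|^2=\frac12\sum_{\{i,j\}\in\mathcal E}\|w_i-w_j\|^2\ge\frac\gamma2\|w-\bar w\|^2.\tag{7}$$
In particular, $(A^\top w)_+=0$ exactly for consensus vectors.

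Given $z$, let $w=w(z)$ be the minimizer in (2), and put
$$x=\alpha A^\top w,\qquad\lambda=z-x.$$
The minimizer is characterized by $\nabla f(w)=A\lambda$. The stacked update value $(y_{j|i}-z_{i|j})$ is
$$u(z)=P(z-2x)-z=-2\lambda_--2x_+.\tag{8}$$
Summing Assumption 1 over the links, the C-ECL satisfies
$$z^{(r+1)}=z^{(r)}+\Delta^{(r)},\qquad\mathbb E_r\|\Delta^{(r)}-\theta u(z^{(r)})\|^2\le\theta^2\sigma^2\|u(z^{(r)})\|^2.\tag{9}$$
This is the only property of the operators that the upper bound uses. Define
$$h(z)=2\alpha\max_w\Big\{\langle z,A^\top w\rangle-f(w)-\frac\alpha2\|A^\top w\|^2\Big\},\qquad\Psi(z)=h(z)-\|z_-\|^2.$$

**Lemma 1.** *The function $h$ is convex, and $\nabla h=2x$ is $2p$-Lipschitz. Moreover, $\nabla\Psi=-Pu$, the map $u$ is $2$-Lipschitz, and $u(\bar z)=0$ for some $\bar z$.*

*Proof.* Convexity and $\nabla h=2x$ follow from the first fact in Appendix A. For two points $z,z'$, take the inner product of $\nabla f(w)-\nabla f(w')=A(\lambda-\lambda')$ with $\alpha(w-w')$. This gives
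$$\langle z-z',x-x'\rangle-\|x-x'\|^2\ge\alpha\mu\|w-w'\|^2\ge\frac1a\|x-x'\|^2 .$$
Hence $\|x-x'\|\le p\|z-z'\|$.

Next, $\nabla\Psi=2x-z+Pz=-Pu$. By (6) and $2p\le2$, the map $z\mapsto z-\nabla h(z)$ is nonexpansive. Thus $u$ is $2$-Lipschitz.

By (7), the subspace $\{A\lambda:\lambda_-=0\}$ is the orthogonal complement of the consensus vectors. It contains $\nabla f(w^\star)$ by optimality, say $\nabla f(w^\star)=A\lambda^\star$ with $\lambda^\star_-=0$. For $\bar z=\lambda^\star+\alpha A^\top w^\star$, we have $w(\bar z)=w^\star$, and (8) gives $u(\bar z)=0$. ∎

## C Convergence Analysis of C-ECL

Our Lyapunov function is
$$V(z)=\frac12\|u(z)\|^2+b\big(\Psi(z)+2\alpha f(w^\star)\big).$$

**Lemma 2.** *For all $z$ and $\Delta$, with $u=u(z)$,*
$$V(z+\Delta)\le V(z)-\langle u-\Delta,\Delta\rangle+p\,\|u-\Delta\|\,\|\Delta\| .$$

*Proof.* Put $g=\nabla\Psi(z)=-Pu$, $g'=\nabla\Psi(z+\Delta)$, and $\bar g=(g+g')/2$. Define
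$$k=\nabla h(z+\Delta)-\nabla h(z)-p\Delta,\qquad s=P\Delta+k.$$
Inequality (6) with $\ell=2p$ says that $\|k\|\le p\|\Delta\|$. Also,
$$g'-g=(k+p\Delta)-(I-P)\Delta=s-b\Delta .$$
By the first inequality in (5),
$$h(z+\Delta)-h(z)\le\langle\nabla h(z+\Delta),\Delta\rangle-\frac{\|k+p\Delta\|^2}{4p}
=\Big\langle\frac{\nabla h(z)+\nabla h(z+\Delta)}2,\Delta\Big\rangle+\frac{p^2\|\Delta\|^2-\|k\|^2}{4p}.$$
The trapezoidal rule is exact for the quadratic part of $\Psi$. Therefore
$$\Psi(z+\Delta)-\Psi(z)\le\langle\bar g,\Delta\rangle+\frac{p^2\|\Delta\|^2-\|k\|^2}{4p}.$$
Multiply by $b$ and add $\frac12\|g'\|^2-\frac12\|g\|^2=\langle\bar g,s-b\Delta\rangle$. The terms $b\langle\bar g,\Delta\rangle$ cancel. Substituting $\bar g=g+\frac12(s-b\Delta)$ gives
$$V(z+\Delta)-V(z)\le\langle g,s\rangle+\frac12\|s\|^2-\frac b2\langle\Delta,s\rangle+\frac b{4p}\big(p^2\|\Delta\|^2-\|k\|^2\big).\tag{10}$$
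We have
$$-\langle\Delta,s\rangle\le\|\Delta\|^2+\|\Delta\|\|k\|\le\Big(1+\frac p2\Big)\|\Delta\|^2+\frac{\|k\|^2}{2p}.$$
Thus the last two terms of (10) sum to at most $\frac{b(1+p)}2\|\Delta\|^2=\frac{1-p^2}2\|\Delta\|^2$. Moreover,
$$\frac12\|s\|^2\le\frac{1+p^2}2\|\Delta\|^2+\langle P\Delta,k\rangle .$$
Consequently, the right side of (10) is at most
$$\langle g,s\rangle+\|\Delta\|^2+\langle P\Delta,k\rangle=\langle g+P\Delta,s\rangle=-\langle u-\Delta,\Delta+Pk\rangle .$$
The claim follows from $\|Pk\|\le p\|\Delta\|$. ∎

**Lemma 3.** *Let $\tau>p^2$ and $0<\theta<\bar\theta$. If $u,\Delta$ belong to a real Hilbert space and $\|\Delta-\theta u\|\le\theta\sigma\|u\|$, then*
$$\langle u-\Delta,\Delta\rangle-p\|u-\Delta\|\|\Delta\|\ge b\,\tau\theta(\bar\theta-\theta)\|u\|^2 .$$

*Proof.* The case $u=0$ is trivial, so assume $\|u\|=1$. Put
$$q=\sqrt{1-p^2},\qquad X=\langle\Delta,u\rangle,\qquad Y=\|\Delta-Xu\|,\qquad Q=\langle u-\Delta,\Delta\rangle=X-X^2-Y^2 .$$
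Expanding shows that $\|u-\Delta\|^2\|\Delta\|^2=Q^2+Y^2$. With $R_0=1/(2q)$, we also have
$$Q-\frac pqY=R_0^2-\Big(X-\frac12\Big)^2-\Big(Y+\frac p{2q}\Big)^2 .$$
The point $(X,Y)$ is within $\theta\sigma$ of $(\theta,0)$. The distance $D$ from $(\theta,0)$ to $(\frac12,-\frac p{2q})$ satisfies $D^2=R_0^2-\theta(1-\theta)$. Hence
$$(R_0-\theta\sigma)^2-D^2=\theta\Big(1-\frac\sigma q-\theta\tau\Big)=\tau\theta(\bar\theta-\theta)>0 .$$
Since $\theta<\bar\theta\le1/(1+\sigma)$, we have $\theta\sigma<1/2\le R_0$. Therefore $R_0-\theta\sigma>D$, and
$$Q-\frac pqY\ge R_0^2-(D+\theta\sigma)^2\ge(R_0-\theta\sigma-D)(R_0-\theta\sigma+D)=\tau\theta(\bar\theta-\theta).\tag{11}$$
In particular, $qQ\ge pY\ge0$. It follows that
$$\Big(Q+\frac{qY}{1+p}\Big)^2-Q^2-Y^2=\frac{2Y(qQ-pY)}{1+p}\ge0 .$$
Using $q/(1+p)=b/q$, we obtain $Q-p\sqrt{Q^2+Y^2}\ge b(Q-\frac pqY)$. Now apply (11). ∎

**Lemma 4.** *For every $z$,*
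$$\frac{\alpha b\mu}2\|w(z)-w^\star\|^2\le V(z)\le\Big(\frac54+\frac{b\kappa\chi}a\Big)\|u(z)\|^2 .$$
*Moreover, $V(z)\le\frac94\|z-\bar z\|^2$ whenever $u(\bar z)=0$.*

*Proof.* Put $x^\star=\alpha A^\top w^\star$, so that $x^\star_+=0$. Define
$$B=f(w^\star)-f(w)-\langle\nabla f(w),w^\star-w\rangle,\qquad E=\alpha b\mu\|w-w^\star\|^2 .$$
Substituting $z=\lambda+x$ into $\Psi(z)=2\langle z,x\rangle-\|x\|^2-2\alpha f(w)-\|z_-\|^2$ gives
$$\Psi(z)=2\langle\lambda_+,x_+\rangle+\|x_+\|^2-\|\lambda_-\|^2-2\alpha f(w).$$
From $\nabla f(w)=A\lambda$, we get
$$\alpha\langle\nabla f(w),w^\star-w\rangle=-\langle\lambda_+,x_+\rangle-\langle\lambda_-,x-x^\star\rangle .$$
Also, $\|u\|^2=4\|\lambda_-\|^2+4\|x_+\|^2$ by (8). Combining these identities yields
$$V=(1+p)\|\lambda_-\|^2+(3-p)\|x_+\|^2+2\alpha bB-2b\langle\lambda_-,x-x^\star\rangle.\tag{12}$$
Since $b^2\|x-x^\star\|^2\le b^2\alpha^2N_{\max}\|w-w^\star\|^2=pE$, the last term has absolute value at most $2\sqrt{pE}\,\|\lambda_-\|$.

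*Lower bound.* Strong convexity gives $2\alpha bB\ge E$. Minimizing over $\|\lambda_-\|$ in (12) gives $V\ge E-\frac p{1+p}E\ge E/2$.

*Upper bound.* Let $S=\langle\nabla f(w)-\nabla f(w^\star),w-w^\star\rangle$. Strong convexity gives $2\alpha bB\le2\alpha bS-E$. Since $2\sqrt{pE}\|\lambda_-\|-E\le p\|\lambda_-\|^2$, (12) implies
$$V\le\frac34\|u\|^2+2\alpha bS.\tag{13}$$
The vector $\bar w-w^\star$ is a consensus vector. It is therefore orthogonal to $\nabla f(w^\star)$, and $(A^\top(\bar w-w^\star))_+=0$. Hence
$$S=\langle\nabla f(w)-\nabla f(w^\star),w-\bar w\rangle+\langle\lambda_-,A^\top(\bar w-w^\star)\rangle .$$
We have $\|\nabla f(w)-\nabla f(w^\star)\|^2\le LS$ by (6), and $\|\bar w-w^\star\|^2\le\|w-w^\star\|^2\le S/\mu$. Together with (7), these give
$$\sqrt{\alpha S}\le\sqrt{\frac{2L}{\alpha\gamma}}\,\|x_+\|+\sqrt a\,\|\lambda_-\| .$$
Now $L/(\alpha\gamma)=\kappa\chi/a$. The Cauchy–Schwarz inequality gives $2\alpha bS\le(b\kappa\chi/a+p/2)\|u\|^2$, and (13) proves the upper bound.

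*Last claim.* The two bounds imply $V(\bar z)=0$. Since $\nabla\Psi(\bar z)=0$ and $\Psi-h$ is concave, (5) gives $\Psi(z)-\Psi(\bar z)\le p\|z-\bar z\|^2$. By Lemma 1, $V(z)\le(2+bp)\|z-\bar z\|^2$, and $bp\le1/4$. ∎

**Proof of Theorem 1.** Take $\mathbb E_r$ in Lemma 2 and apply the Cauchy–Schwarz inequality to the product of norms. By (9), Lemma 3 applies in the Hilbert space of square-integrable random vectors under the conditional law. Together with Lemma 4, this gives
$$\mathbb E_rV(z^{(r+1)})\le V(z^{(r)})-b\tau\theta(\bar\theta-\theta)\|u(z^{(r)})\|^2\le(1-\rho)V(z^{(r)}).$$
Iterate, and use $w^{(r+1)}=w(z^{(r)})$ with the other two bounds of Lemma 4. ∎

**Proof of Corollary 1.** We have
$$\frac{\tau-p^2}{\tau(1-p^2)}=1-\frac{1-\tau}\tau\cdot\frac{a^2}{1+2a}.$$
For $\tau<1$, the subtracted term increases with $a$. At $a=\sqrt\tau/(2(1-\tau))$, it equals $1/(4(1-\tau+\sqrt\tau))\le1/4$. For $\tau=1$, it vanishes. Thus $\tau>p^2$, and
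$$\bar\theta=\frac{\tau-p^2}{\tau(1-p^2)}\cdot\frac1{1+\sigma/\sqrt{1-p^2}}\ge\frac38 .$$
So $\theta(\bar\theta-\theta)\ge1/32$. Since $a\le\sqrt{\kappa\chi}$ and $\kappa\chi\ge1/2$, we have $\frac54(1+a)\le4\sqrt{\kappa\chi}\le4\kappa\chi/a$. Therefore
$$\frac1\rho\le\frac{160\kappa\chi}{\tau a}=160\max\Big\{\frac{\sqrt{\kappa\chi}}\tau,\ \frac{2(1-\tau)\kappa\chi}{\tau^{3/2}}\Big\}\le320K .$$
The last step uses $1/\tau=1+(1-\tau)/\tau$ and $\sqrt{\kappa\chi}\le2\kappa\chi$. ∎

## D Proofs of Lower Bounds

We index nodes by $k,l$ and take $f_k(w)=\frac12\langle w,H_kw\rangle$, so that $w^\star=0$. Let $C_{k|l}$ be the linear operator used to update $z_{k|l}$. In the variables $s_{k|l}=A_{k|l}z_{k|l}$, the C-ECL reads
$$(H_k+\alpha|\mathcal N_k|I)w_k=\sum_{l\in\mathcal N_k}s_{k|l},\qquad s_{k|l}\leftarrow s_{k|l}+\theta C_{k|l}\big(2\alpha w_l-s_{l|k}-s_{k|l}\big).\tag{14}$$
Multiplication by $c\in\mathbb C$ satisfies Assumption 1 when $|c-1|\le\sigma$.

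### D.1 Ring Instances

On a ring, nodes are indexed modulo $N$. We have $a=2\alpha/\mu$ and $1/\chi=1-\cos(2\pi/N)$.

**Lemma 5.** *On a ring, let $H_k=mI$ on $\mathbb C$, and put $p_m=2\alpha/(2\alpha+m)$. Let $c=|c|e^{-\mathrm i\psi}\ne0$ with $0\le\psi<\pi/2$, and take $C_{k|k+1}=c$ and $C_{k|k-1}=\bar c$. For each $\phi\in\frac{2\pi}N\mathbb Z\cap(0,\pi)$, there is a real $2\times2$ matrix $M$ with*
$$\operatorname{tr}M=2|c|\big(p_m\cos(\phi-\psi)-\cos\psi\big),\qquad\det M=2p_m|c|^2(1-\cos\phi),$$
*and a run for which $\varrho$ equals the spectral radius of $I+\theta M$. If $c$ is real, there is also a run with $\varrho=|1-2\theta c(1-p_m)|$.*

*Proof.* Take $s_{k|k+1}=\zeta e^{\mathrm ik\phi}$ and $s_{k|k-1}=\bar\zeta e^{\mathrm ik\phi}$. Then $2\alpha w_k=p_m(\zeta+\bar\zeta)e^{\mathrm ik\phi}$. The iteration (14) preserves this form, with $\zeta\leftarrow\zeta+\theta M\zeta$, where
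$$M\zeta=c\big[(p_me^{\mathrm i\phi}-1)\zeta-(1-p_m)e^{\mathrm i\phi}\bar\zeta\big].$$
The real-linear map $\zeta\mapsto c_1\zeta+c_2\bar\zeta$ has trace $2\operatorname{Re}c_1$ and determinant $|c_1|^2-|c_2|^2$. This gives the two formulas.

The norm of $w$ is proportional to $|\operatorname{Re}\zeta|$. Moreover,
$$\operatorname{Re}M(\mathrm i)=-2|c|\sin(\phi/2)\cos(\phi/2-\psi)\ne0 .$$
Hence $\zeta$ is a fixed linear function of two consecutive values of $\operatorname{Re}\zeta$. Thus $w$ and $\zeta$ have the same exponential growth rate, which equals the spectral radius for a suitable initial $\zeta$. For the last claim, take $\phi=0$ and $\zeta$ real. ∎

**Lemma 6.** *On a ring, put $\epsilon=\sin(\pi/N)$, and let $0<t\le\min\{\epsilon,\sigma\}$. If*
$$\frac{20}{t^2}\le a\le\frac{t^2\chi(\kappa-1)}3,$$
*there is an instance on $\mathbb C^3$ that diverges for every $\theta>0$.*

*Proof.* Use multiplication by $c=1/(1+\mathrm it)$ on every link. This is admissible because $|c-1|\le t$. Put $\Lambda=\bar c$ and
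$$Z_0=\frac{\Lambda-1}{\Lambda+1}=\frac{-t^2+2\mathrm it}{4+t^2},\qquad Z_1=(1-\epsilon^2)Z_0+\frac{\epsilon^2}{Z_0},\qquad\zeta_j=\frac1a+Z_j .$$
Note that $1/Z_0=-1-2\mathrm i/t$, that $|Z_0|^2=-\operatorname{Re}Z_0$, and that $1/a\le\frac14|Z_0|^2$. It follows that
$$\operatorname{Im}\zeta_0>0,\qquad\operatorname{Re}(1/\zeta_0)\le-3/4 .$$
Using $t\le\epsilon$ and $\epsilon^2\le3/4$, we also get
$$-\tfrac54\epsilon^2\le\operatorname{Re}\zeta_1\le-\epsilon^2,\qquad-2\epsilon^2/t<\operatorname{Im}\zeta_1<0 .$$
Thus $|\zeta_1|^2\le6\epsilon^4/t^2$ and $\operatorname{Re}(1/\zeta_1)\le-t^2/(6\epsilon^2)$.

The segment from $1/\zeta_0$ to $1/\zeta_1$ therefore meets the real axis at a point no greater than $-t^2/(6\epsilon^2)$. So there are real numbers $n_0,n_1,\nu$ with
$$n_0^2+n_1^2=1,\qquad\frac{n_0^2}{\zeta_0}+\frac{n_1^2}{\zeta_1}=-\frac1\nu,\qquad0<\nu\le\frac{6\epsilon^2}{t^2}=\frac3{\chi t^2}.$$
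With $\phi=2\pi/N$, define
$$e_k=(n_0,\ n_1\cos k\phi,\ n_1\sin k\phi)^\top,\qquad H_k=\mu I+2\alpha\nu\,e_ke_k^\top,\qquad w_k=\operatorname{diag}(\zeta_0,\zeta_1,\zeta_1)^{-1}e_k .$$
The eigenvalues of $H_k$ are $\mu$ and $\mu(1+a\nu)\le L$. Since $e_k^\top w_k=-1/\nu$,
$$\frac{H_kw_k}{2\alpha}=\frac{w_k}a-e_k=-\operatorname{diag}(Z_0,Z_1,Z_1)w_k=\frac{\Lambda(w_{k+1}+w_{k-1})-(\Lambda^2+1)w_k}{\Lambda^2-1}.\tag{15}$$
The last equality uses $\cos\phi=1-2\epsilon^2$.

Start from $s_{k|l}=2\alpha(\Lambda w_l-w_k)/(\Lambda^2-1)$. By (15), these variables produce the above $w_k$ in (14). They also satisfy $2\alpha w_l-s_{l|k}=\Lambda s_{k|l}$. Each round therefore multiplies $s$ and $w$ by
$$1+\theta c(\Lambda-1)=1+\frac{\mathrm i\theta t}{1+t^2},$$
which has modulus greater than one. ∎

### D.2 Proof of Theorem 2

**(i)** Put $\hat p=p-p_L$ and $\hat b=1-p-p_L$. Since
$$\hat p^2+\hat b^2=\tfrac12\big[(1-2p)^2+(1-2p_L)^2\big]<1,$$
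we may define $\omega=\sqrt{1-\hat p^2-\hat b^2}>0$. On $\mathbb C^2$, let
$$J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad U=\begin{pmatrix}\hat p&\sqrt{1-\hat p^2}\\ \sqrt{1-\hat p^2}&-\hat p\end{pmatrix},\qquad R=\hat bI+\hat pU,\qquad C=\hat p(\hat p-\mathrm i\omega)(I-\hat bJ)^{-1}.$$
The two diagonal entries $c_\pm$ of $C$ satisfy
$$|c_\pm-1|^2=\hat p^2\,\frac{1\pm\hat b}{1\mp\hat b}-\frac{2\hat p^2}{1\mp\hat b}+1=1-\hat p^2\le1-\tau .$$
Thus $C$ satisfies Assumption 1. We use it on every link.

The eigenvalues of $R$ are $1-2p$ and $1-2p_L$. Hence the real symmetric matrix $H$ defined by
$$I-R=2\alpha N_{\max}(H+\alpha N_{\max}I)^{-1}$$
has eigenvalues $\mu$ and $L$. For $k$ in the first part of the bipartition, take $H_k=H$ and $s_{k|l}=\zeta$. For $l$ in the second part, take $H_l=JHJ$ and $s_{l|k}=-J\zeta$. Then $2\alpha w_k=(I-R)\zeta$ and $w_l=-Jw_k$.

The bracket in (14) is $(JR-I)\zeta$ on the link $k|l$, and $-J(JR-I)\zeta$ on the link $l|k$. Since $C$ commutes with $J$, the form of $s$ is preserved, and
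$$\zeta\leftarrow\zeta+\theta C(JR-I)\zeta .$$
Let $X=(I-\hat bJ)^{-1}JU$. It has trace $2\hat p/(1-\hat b^2)$ and determinant $1/(1-\hat b^2)$, so its eigenvalues are $1/(\hat p\mp\mathrm i\omega)$. Therefore
$$C(JR-I)=\hat p(\hat p-\mathrm i\omega)(\hat pX-I)$$
has the eigenvalue $\mathrm i\hat p\omega$. Start from a corresponding eigenvector. As $I-R$ is invertible, $\varrho=|1+\mathrm i\theta\hat p\omega|>1$.

**(ii)** Apply Lemma 5 with $m=\mu$. Suppose first that $\tau\le p^2$. Take $\psi=\arccos\sqrt\tau$ and $c=\sqrt\tau e^{-\mathrm i\psi}$, so that $|c-1|=\sigma$. As $N\to\infty$, choose admissible $\phi\to\psi$. Then
$$\det(I+\theta M)\to1+2\theta\sqrt\tau\,(p-\sqrt\tau)+2\theta^2p\tau(1-\sqrt\tau)>1 .$$
Thus the spectral radius exceeds one for all large $N$.

Suppose instead that $\theta(1+\sigma)>1$. Take $c=1+\sigma$ and admissible $\phi\to\pi$. The eigenvalues of $M$ tend to $-2c$ and $-2pc$, and $|1-2\theta c|>1$. ∎

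### D.3 Proof of Theorem 3

If any instance used below diverges, we are done, so assume that none does. Let $\varrho^\star$ be the largest value of $\varrho$ among them.

**Step 1: $\theta\le2$.** In Lemma 5, take $m=\mu$, $c=1$, and an admissible $\phi\in[\pi/2,\pi)$. Then $\operatorname{tr}(I+\theta M)\le2-2\theta$. If $\theta>2$, the spectral radius exceeds one.

**Step 2: Two slow runs.** Take $c=1-\sigma\in(0,\tau]$. The last claim of Lemma 5 with $m=\mu$ gives
$$1-\varrho^\star\le\frac{2\theta c}{1+a}\le\frac{4\tau}a.\tag{16}$$
Next, take $m=L$ and $\phi=2\pi/N$. The matrix $-M$ has trace $T\ge2c(1-p_L)$ and determinant $D=2p_Lc^2/\chi$. A real $2\times2$ matrix with $T,D>0$ has an eigenvalue with real part at most $2D/T$. Indeed, for real eigenvalues the larger one is at least $T/2$, and for complex eigenvalues $T/2\le2D/T$. Since $p_L/(1-p_L)=a/\kappa$,
$$1-\varrho^\star\le\frac{2\theta ca}{\kappa\chi}\le\frac{4\tau a}{\kappa\chi}.\tag{17}$$
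Together, (16) and (17) give
$$1-\varrho^\star\le\frac4{\sqrt{\kappa\chi}}.\tag{18}$$
This settles the case $\tau=1$.

**Step 3: The case $\sigma\ge2\pi/N$.** Take $\psi=\arcsin\sigma$, $c=\sqrt\tau e^{-\mathrm i\psi}$, and $m=\mu$. Since $\psi\ge2\pi/N$, some admissible $\phi$ satisfies $|\phi-\psi|\le\psi/2$. A positive trace of $M$ would imply divergence. Hence $p\cos(\psi/2)\le\cos\psi$.

By concavity of the sine,
$$\cos(\psi/2)-\cos\psi=2\sin(3\psi/4)\sin(\psi/4)\ge\tfrac38\sigma^2 .$$
Therefore $a=p/(1-p)\le8\sqrt\tau/(3\sigma^2)$, and (17) gives $1-\varrho^\star\le11\tau^{3/2}/(\sigma^2\kappa\chi)$.

**Step 4: The case $0<\sigma<2\pi/N$.** Put $t=\sigma/\pi$. Then $t<2/N\le\sin(\pi/N)$, so $t^2\chi\le1/2$. By Lemma 6, $a$ lies outside the interval stated there.

If $a<20/t^2$, then (17) gives $1-\varrho^\star\le80\tau/(t^2\kappa\chi)$. Otherwise, $a\ge20$ and $3a>t^2\kappa\chi-1/2$. Hence $4a>t^2\kappa\chi$, and (16) gives the same bound. Since $N\ge8$, we have $\sqrt\tau>\sqrt{1-\pi^2/16}>0.61$.

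In both Steps 3 and 4, we conclude that
$$1-\varrho^\star\le\frac{1300\,\tau^{3/2}}{(1-\tau)\kappa\chi}.$$
Combining this with (18) gives $1-\varrho^\star\le2600/K$. ∎
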